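# Sharp Limits of the Binary Mechanism and Randomized Response for Locally Private Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limits of two standard mechanisms for offline change-point localization under $\varepsilon$-local differential privacy. Yadav, Cadir, Shkel and Gastpar showed that the error exponent is governed by the Chernoff information of the privatized distributions. They also showed that a binary mechanism maximizes this quantity for small $\varepsilon$, and aggregated randomized response for large $\varepsilon$, with thresholds that depend on the distributions. We prove that the binary mechanism is optimal for every pair of distributions if and only if $\varepsilon\le\log2$. Aggregated randomized response on $r$ groups can be optimal only if $r\le(\pi^2e^{\varepsilon})^{1/3}+O(1)$, and we construct pairs that attain this bound. Between these regimes, we construct pairs on which both mechanisms lose a factor $\varepsilon/2-O(1)$ in the exponent. This is asymptotically the worst case. More generally, as $\varepsilon\to\infty$, the worst-case loss from using $\ell$ outputs is $(1+o(1))\,\mu\coth\mu$ with $\mu=\varepsilon/(2\ell-2)$, uniformly in $\ell$.

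## 1 Introduction

### 1.1 Motivation

Suppose a manufacturer wants to date the onset of a production fault from diagnostic codes sent by its customers' devices. It knows the distribution of the codes before and after the fault, so this is a parametric change-point detection (CPD) problem. The codes also reveal how a device is used. Each device therefore randomizes its code under local differential privacy (LDP), and the manufacturer must choose the mechanism.

Yadav et al. [1] propose two choices. The binary mechanism (BM) reports one noisy bit about the likelihood ratio. Aggregated randomized response (ARR) reports a noisy version of the likelihood ratio itself. Each is optimal at one end of the privacy range. We ask how far these two optimality results can be extended, and how much can be lost by using the better of the two mechanisms.

### 1.2 Related Work

The optimality results of [1] build on Kairouz, Oh and Viswanath [2], whose thresholds also depend on the distributions. For KL divergence, [2, Thm. 7] bounds the loss of the binary mechanism by a factor $2(e^\varepsilon+1)^2$. Explicit thresholds are known for Fisher information in particular models. The value $\log3$ appears in Hucke's analysis of a binomial model, described in [8], and one bit is optimal for a Gaussian mean when $\varepsilon\le1.04$ [9].

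The closest work is that of Ghazi, Nasser, Calmon and Issa [3]. They prove that some optimal mechanism applies randomized response to intervals of the likelihood ratio, and they compute it for a given pair and $f$-divergence. We use their structure theorem throughout. It bounds the number of intervals only by the alphabet size. A similar structure appeared earlier in private regression [4], and several hypotheses are treated in [12]. A cube-root balance between resolution and privacy noise also occurs in the staircase mechanism [10].

Bhatt et al. [5] and Pensia, Jog and Loh [6] study quantization without privacy. In [6], $\ell$ levels lose a factor $O(1+\ell^{-1}\log(1/\mathrm H^2))$ in squared Hellinger distance $\mathrm H^2$, and this order is tight. Private versions appear in [7]. These bounds are up to constants and grow without limit as the change becomes small. We borrow from [5, 6] the ideas of geometric levels and of examples spread over many scales.

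### 1.3 Our Contributions

- **Exact range of the binary mechanism.** The threshold in [1, Cor. 5.3] can be taken to be $\log 2$ for all distributions, and no larger constant works (Thm. 3.1).

- **A lower bound for randomized response.** The threshold in [1, Thm. 5.2] is at least $3\log r-2\log\pi-O(1/r)$ for every pair with $r$ likelihood ratios. The number of outputs needed for exact optimality is $(\pi^2e^\varepsilon)^{1/3}+O(1)$ in the worst case, whatever the alphabet size (Thm. 4.1).

- **Worst-case loss.** We find the asymptotic loss, including its constant, for every output budget (Thm. 5.1). In particular, the better of the two algorithms of [1] can lose a factor $(1+o(1))\varepsilon/2$ in the error exponent, and no more (Cor. 5.2).

## 2 Background

### 2.1 Notations and Preliminaries

All alphabets are finite and logarithms are natural. A *pair* consists of distinct, fully supported distributions $P_0,P_1$ on an alphabet $\mathcal X$. We write $t=e^\varepsilon-1>0$ and $\bar\lambda=1-\lambda$. The letter $C$ denotes absolute constants.

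A mechanism $W$ is $\varepsilon$-LDP if $W(y|x)\le e^\varepsilon W(y|x')$ for all $x,x',y$. Its output distributions are $Q_0,Q_1$. Put
$$\phi_\lambda(a,b)=\lambda a+\bar\lambda b-a^\lambda b^{\bar\lambda},\qquad D_\lambda(W)=\sum_y\phi_\lambda(Q_0(y),Q_1(y)).$$
Each $D_\lambda$ is an $f$-divergence, and the induced Chernoff information is
$$I(W)=-\log\Big(1-\max_{0<\lambda<1}D_\lambda(W)\Big).\tag{1}$$

**Definition 2.1 (Worst-case loss).** Let $I_{\varepsilon,\ell}$ be the maximum of $I(W)$ over $\varepsilon$-LDP mechanisms with at most $\ell$ outputs, and let $I_\varepsilon=\sup_\ell I_{\varepsilon,\ell}$. An $\varepsilon$-LDP mechanism is *optimal* if $I(W)=I_\varepsilon$. For $\ell\ge2$, define
$$\Gamma_\ell(\varepsilon)=\sup_{\mathcal X,P_0,P_1}\frac{I_\varepsilon}{I_{\varepsilon,\ell}}.$$

### 2.2 Problem setting: Locally private offline CPD

Independent observations $x_1,\dots,x_n$ follow $P_0$ before an unknown index $k^\star\in\{2,\dots,n\}$ and $P_1$ from then on. Each passes independently through the same mechanism $W$. The generalized likelihood-ratio (GLRT) estimator returns the first $k\in\{2,\dots,n\}$ that maximizes $\sum_{i\ge k}\log(Q_1/Q_0)(y_i)$. The *exponent* of an estimator $\hat k$ is
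$$\liminf\ -\frac1\alpha\log\sup_{k^\star}\mathbb P_{k^\star}\big(|\hat k-k^\star|>\alpha\big),$$
along integer tolerances $\alpha\to\infty$ with $\alpha=o(n)$.

By [1, Thms. 3.1 and 3.2], every estimator has exponent at most $2I(W)$, and the GLRT has exponent at least $I(W)$. The latter bound is exact, by a random-walk argument of the kind used by Hinkley [11]. We include the argument in Appendix A.

**Lemma 2.2.** *If $Q_0\ne Q_1$, the GLRT has exponent exactly $I(W)$.*

### 2.3 Block mechanisms

**Definition 2.3.** For a partition $\mathcal B=(B_1,\dots,B_m)$ of $\mathcal X$, the *block mechanism* is
$$W(j|x)=\frac{1+t\mathbf 1\{x\in B_j\}}{t+m}.$$
We identify $\mathcal B$ with this mechanism. It is *sorted* if each block is the preimage of an interval under $P_0/P_1$.

ARR is the finest sorted partition. Its $r$ blocks, called *groups*, are the level sets of $P_0/P_1$. BM is the best sorted partition with two blocks. We denote their Chernoff informations by $I_{\rm ARR}$ and $I_{\rm BM}$. The algorithms ARR-CPD and BM-CPD of [1] run the GLRT on their outputs.

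**Theorem 2.4 ([3, Cor. 3.2]).** *For every $f$-divergence and every $\ell$, the maximum output divergence over $\varepsilon$-LDP mechanisms with at most $\ell$ outputs is attained by a sorted block mechanism with at most $\ell$ blocks.*

Exchanging the maxima over $W$ and $\lambda$ in (1) gives the same statement for $I(W)$. In particular, $I_{\rm BM}=I_{\varepsilon,2}$.

## 3 High privacy: exact range of the binary mechanism

**Theorem 3.1.** *If $\varepsilon\le\log2$, then $I_{\rm BM}=I_\varepsilon$ for every pair. If $\varepsilon>\log 2$, this fails for some pair on three symbols, and*
$$\Gamma_2(\varepsilon)\ge\frac{2e^\varepsilon}{e^\varepsilon+2}>1.$$

*Proof sketch.* The proof appears in Appendix B. We write $D_\lambda$ as a mixture of quadratic divergences. For $e^\varepsilon\le2$, none of them decreases when blocks are merged according to the sign of $P_0(B)-P_1(B)$. The counterexample has two rare symbols that point in opposite directions and one common, uninformative symbol.

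## 4 Low privacy: a lower bound for aggregated RR

ARR reports the correct group with high probability once $e^\varepsilon\gg r$. Optimality requires a much larger privacy budget.

**Theorem 4.1.**

*(i) For every pair and every $\varepsilon>0$, an optimal block mechanism has at most $(\pi^2e^\varepsilon)^{1/3}+C$ blocks. In particular, ARR is strictly suboptimal whenever $r$ exceeds this number.*

*(ii) If $2\le r\le(\pi^2e^\varepsilon)^{1/3}-1$, there is a pair with $r$ groups for which $I_{\varepsilon,r-1}<I_{\rm ARR}=I_\varepsilon$.*

*Proof sketch.* The proof appears in Appendix C. Merging two blocks loses resolution but removes one source of noise. We assign each block an angle in an interval of length $\pi$. Optimality forces neighboring blocks at angular distance $\theta$ to have combined weight about $4/\theta^2$ or more, while the total weight is at most about $2e^\varepsilon$. Equally spaced angles attain the resulting bound.

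**Corollary 4.2.** *The least $\ell$ with $\Gamma_\ell(\varepsilon)=1$ is $(\pi^2e^\varepsilon)^{1/3}+O(1)$. The infimum of the $\varepsilon$ at which ARR is optimal for some pair with $r$ groups is $3\log r-2\log\pi+O(1/r)$.*

Both statements follow directly from Thms. 2.4 and 4.1.

## 5 Intermediate privacy: the worst-case loss

For a pair with many groups, Thm. 4.1 leaves a wide range of $\varepsilon$ in which ARR is not optimal. We now quantify the loss from using a small output alphabet there.

**Theorem 5.1.** *As $\varepsilon\to\infty$, uniformly over integers $\ell\ge2$,*
$$\Gamma_\ell(\varepsilon)=(1+o(1))\,\mu\coth\mu,\qquad \mu=\frac{\varepsilon}{2(\ell-1)}.$$

*Proof sketch.* The proof appears in Appendix D. For the lower bound, we take a small change whose score is a discretized Student distribution with two degrees of freedom. Each cell of a quantizer then contributes a hyperbolic tangent. For the upper bound, Thm. 4.1 shows that every output of an optimal block mechanism has probability at least $e^{-\varepsilon}/2$. The relevant log-likelihood ratios therefore span a logarithmic range of about $\varepsilon/2$ on each side of zero. We round them to a randomly shifted geometric grid.

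Thus $\ell$ outputs retain a $1-o(1)$ fraction of the exponent for all pairs if and only if $\ell/\varepsilon\to\infty$. Retaining all of it takes exponentially many outputs, by Cor. 4.2.

**Corollary 5.2.** *For every $\varepsilon\ge2$, there is a pair with*
$$I_\varepsilon\ge\Big(\frac\varepsilon2-C\Big)\max(I_{\rm BM},I_{\rm ARR}).$$
*Conversely, as $\varepsilon\to\infty$, $I_\varepsilon\le(1+o(1))\frac\varepsilon2I_{\rm BM}$ uniformly over all pairs.*

By Lemma 2.2, the GLRT with an optimal mechanism beats the actual exponents of both BM-CPD and ARR-CPD on this pair by a factor $\varepsilon/2-C$. A different estimator cannot repair the loss. By [1, Thm. 3.1], any estimator applied to BM or ARR reports still loses a factor $\varepsilon/4-C$.

## 6 Conclusion

The binary mechanism is universally optimal exactly up to $\varepsilon=\log 2$. Randomized response on $r$ groups cannot be optimal until $e^\varepsilon$ is about $r^3/\pi^2$. In between, both can lose a factor of about $\varepsilon/2$, and the loss from $\ell$ outputs follows the curve $\mu\coth\mu$.

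These results concern one non-interactive mechanism applied to all observations. The extremal pairs are small changes that depend on $\varepsilon$, and a particular pair may lose much less. We have not determined $\Gamma_2(\varepsilon)$ exactly at any fixed $\varepsilon>\log2$.

## A Auxiliary Results

### A.1 Proof of Lemma 2.2 (Exponent of the GLRT)

Only the lower bound on the error probability is needed. Take $k^\star=2$ and let $S_j=\sum_{i=2}^{j+1}\log(Q_0/Q_1)(y_i)$. The increments are i.i.d. The GLRT errs by more than $\alpha$ if $S_{\alpha+1}>S_j$ for all $0\le j\le\alpha$.

Whenever $S_{\alpha+1}>0$, the cyclic shift of the increments that ends at the first maximum of the walk has this property. The error probability is therefore at least $\mathbb P(S_{\alpha+1}>0)/(\alpha+1)$. By Cramér's theorem, this is $e^{-(1+o(1))\alpha I(W)}$. ∎

### A.2 Representations of $\phi_\lambda$

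**Lemma A.1.** *Fix $0<\lambda<1$. For $a,b>0$, let $w=a^\lambda b^{\bar\lambda}$ and $z=\log(a/b)$. Let $h(z)=\lambda e^{\bar\lambda z}+\bar\lambda e^{-\lambda z}-1$.*

*(a) With $\theta\sim\mathrm{Beta}(\bar\lambda,\lambda)$ and $\bar\theta=1-\theta$,*
$$\phi_\lambda(a,b)=\mathbb E\,\frac{\theta\bar\theta\,(a-b)^2}{\theta a+\bar\theta b}.$$

*(b) We have $\phi_\lambda(a,b)=wh(z)$ and $h(z)=\frac{\lambda\bar\lambda}2z^2M(z)$. Here $M(z)=\mathbb Ee^{\xi z}$ for a random variable with $|\xi|\le1$ and $\mathbb E\xi^2\ge1/24$.*

*(c) For each real $c$, the function $\Lambda_c(a,b)=w\,[h(z)-h(z-c)]$ is linear in $(a,b)$. It satisfies $\Lambda_c\le\phi_\lambda$ and $\Lambda_c(1,1)=-h(-c)$.*

*Proof.* (a) The beta integral gives $\mathbb E[ab/(\theta a+\bar\theta b)]=a^\lambda b^{\bar\lambda}$. Also $\mathbb E[\bar\theta a+\theta b]=\lambda a+\bar\lambda b$. Now use
$$(\bar\theta a+\theta b)(\theta a+\bar\theta b)-ab=\theta\bar\theta(a-b)^2.$$

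(b) The first identity follows from $a=we^{\bar\lambda z}$ and $b=we^{-\lambda z}$. Next, $h(0)=h'(0)=0$ and $h''(z)=\lambda\bar\lambda\,\mathbb Ee^{Vz}$, where $V=\bar\lambda$ with probability $\bar\lambda$ and $V=-\lambda$ otherwise. Taylor's formula gives the claim with $\xi=UV$, where $U$ is independent of $V$ with density $2(1-u)$ on $[0,1]$. Finally, $\mathbb E\xi^2=(\lambda^3+\bar\lambda^3)/6\ge1/24$.

(c) Expanding gives $\Lambda_c=\lambda a(1-e^{-\bar\lambda c})+\bar\lambda b(1-e^{\lambda c})$. The inequality holds because $h\ge0$. ∎

### A.3 Small changes

All our examples have the form $P_0=p+\zeta d$ and $P_1=p-\zeta d$. Here $p$ is a positive distribution, $d\neq0$ sums to zero, and $\zeta>0$ is small. The likelihood ratios are ordered as $d/p$ is. For a partition with $m$ blocks, define
$$F(\mathcal B)=\frac1{t+m}\sum_{B\in\mathcal B}\frac{(t\,d(B))^2}{1+t\,p(B)}.\tag{2}$$

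**Lemma A.2.** *As $\zeta\to0$, we have $2I(\mathcal B)/\zeta^2\to F(\mathcal B)$. Moreover, $2I_{\varepsilon,\ell}/\zeta^2$ tends to the maximum of $F$ over sorted partitions with at most $\ell$ blocks.*

*Proof.* Since $\mathbb E\theta\bar\theta=\lambda\bar\lambda/2$, Lemma A.1(a) gives $D_\lambda(\mathcal B)=2\lambda\bar\lambda\zeta^2F(\mathcal B)(1+O(\zeta))$, uniformly in $\lambda$. Apply (1) and Thm. 2.4, noting that there are finitely many partitions. ∎

## B Proof of Theorem 3.1 (Exact range of the binary mechanism)

**Optimality.** Let $t\le1$ and take a partition with $m\ge3$ blocks. Put $\Delta_j=P_0(B_j)-P_1(B_j)$. Let $S$ be the union of the blocks with $\Delta_j>0$, and let $\delta=P_0(S)-P_1(S)$. We may assume $\delta>0$.

By Thm. 2.4, it suffices to show that $D_\lambda(\mathcal B)\le D_\lambda((S,S^c))$ for every $\lambda$. By Lemma A.1(a), this follows if, for each mixture $R$ of $P_0$ and $P_1$,
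$$\frac1{t+m}\sum_j\frac{\Delta_j^2}{1+tR(B_j)}\le\frac{\delta^2}{(1+s)(1+t-s)},\qquad s=tR(S).\tag{3}$$
Indeed, the right side equals the left-side expression evaluated at $(S,S^c)$. Note that the $\Delta_j^2$ sum to at most $\delta^2$ within each of $S$ and $S^c$.

*Case $m\ge4$.* The left side of (3) is at most $2\delta^2/(t+4)$. The right side is at least $4\delta^2/(t+2)^2$. Since $(t+2)^2\le2(t+4)$ for $t\le1$, (3) holds.

*Case $m=3$.* One of $S,S^c$ is a single block. By the symmetry $s\leftrightarrow t-s$, suppose it is $S$. The left side of (3) is then at most
$$\frac{\delta^2}{t+3}\Big(\frac1{1+s}+1\Big).$$
So (3) follows from $(2+s)(1+t-s)\le(t+3)^2/4\le t+3$.

**Counterexample.** Take $p=(q,1-2q,q)$ and $d=(1,0,-1)$. By (2), the singleton partition and either sorted two-block partition have, respectively,
$$F=\frac{2t^2}{(t+3)(1+tq)}\qquad\text{and}\qquad F=\frac{t^2}{(1+tq)(1+t-tq)}.$$
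Their ratio tends to $2(1+t)/(t+3)=2e^\varepsilon/(e^\varepsilon+2)$ as $q\to0$. Lemma A.2 completes the proof. ∎

## C Proof of Theorem 4.1 (Number of blocks in an optimal mechanism)

### C.1 Part (i): Upper bound

Let $\mathcal B$ be optimal with $m\ge3$ blocks. Let $\lambda$ attain the maximum in (1), and put $D=D_\lambda(\mathcal B)>0$ and $T=t+m$. By optimality, every partition has $D_\lambda\le D$.

Let $a_j=1+tP_0(B_j)$ and $b_j=1+tP_1(B_j)$, and define $w_j,z_j$ as in Lemma A.1. Then
$$|z_j|\le\varepsilon,\qquad\sum_jw_j\le T,\qquad\sum_jw_jh(z_j)=TD.$$

*(a) Merging two blocks.* Merging $B_i$ and $B_j$ replaces their pairs by $(a_i+a_j-1,\ b_i+b_j-1)$, and replaces $T$ by $T-1$. Hence
$$w_ih(z_i)+w_jh(z_j)-\phi_\lambda(a_i+a_j-1,\ b_i+b_j-1)\ge D.$$
Bound $\phi_\lambda$ below by the linear function $\Lambda_c$. For every real $c$, this gives
$$w_ih(z_i-c)+w_jh(z_j-c)\ge D+h(-c).\tag{4}$$
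Set $H(z)=z^2M(z)$ and $K=2D/(\lambda\bar\lambda)$, and define
$$\rho_j=w_j\Big(1+\frac{H(z_j)}K\Big),\qquad s(z,c)=\frac{K\,H(z-c)}{(K+H(z))(K+H(-c))}.$$
Then
$$\sum_j\rho_j\le2T,\qquad \rho_i\,s(z_i,c)+\rho_j\,s(z_j,c)\ge1\quad(i\ne j).\tag{5}$$
By (4), the $z_j$ are distinct. Relabel them in increasing order, and call each interval $[z_j,z_{j+1}]$ a *gap*.

*(b) Angles.* Let $\kappa(z)=\arctan(z/\sqrt K)$. Suppose $zc\ge0$ and $z\ne c$. The functions $e^{\xi z}$ and $e^{-\xi c}$ are oppositely monotone in $\xi$. Chebyshev's association inequality therefore gives $M(z-c)\le M(z)M(-c)$. Together with Cauchy–Schwarz,
$$\sqrt{(K+H(z))(K+H(-c))}\ge K+zc\sqrt{M(z-c)}.$$
Since $M(u)^{-1/2}\ge e^{-|u|/2}\ge1-|u|/2$, we obtain
$$s(z,c)^{-1/2}\ge\frac{K+zc}{\sqrt K\,|z-c|}-\frac{\sqrt K}2=\cot|\kappa(z)-\kappa(c)|-\frac{\sqrt K}2.\tag{6}$$

Choose $G=m-2$ gaps that do not contain zero in their interior. For each, put $\theta_j=\kappa(z_{j+1})-\kappa(z_j)\in(0,\pi/2)$. Take $c$ with $\kappa(c)$ midway between $\kappa(z_j)$ and $\kappa(z_{j+1})$. By (5) and (6),
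$$\sqrt{\rho_j+\rho_{j+1}}\ge\cot\frac{\theta_j}2-\frac{\sqrt K}2\ge\frac2{\theta_j}-1-\frac{\sqrt K}2.$$
Average over these gaps, using $\sum\theta_j\le\pi$, $\sum(\rho_j+\rho_{j+1})\le4T$, and Jensen's inequality on both sides:
$$\sqrt{\frac{4T}G}\ge\frac{2G}\pi-1-\frac{\sqrt K}2.$$
Thus $G\le(\pi^2T)^{1/3}+\frac\pi2(1+\sqrt K/2)$, and
$$m\le(\pi^2T)^{1/3}+4+\sqrt K.\tag{7}$$

*(c) Large $K$.* Suppose $K\ge1$, and now consider the gaps of length at most one. Their number is $G'\ge m-1-2\varepsilon$. We claim that for such a gap $[z,c]$ and any $u$ in it,
$$K+H(z)+H(-c)\ge(K+u^4)/C.$$
This is clear for $|u|\le2$. For $|u|>2$, we have $|z|,|c|\ge|u|/2$ and
$$M(z)+M(-c)\ge\frac{M(u)+M(-u)}e\ge\frac{u^2}{24e},$$
which proves the claim.

Since $H(z-c)\le e(z-c)^2$, it follows that $s(z,c)\le C(z-c)^2/(K+u^4)$. Apply (5) with $c=z_{j+1}$, where $s(z_{j+1},c)=0$, and average over $u$:
$$\rho_j^{-1/2}\le C\int_{z_j}^{z_{j+1}}\frac{du}{\sqrt{K+u^4}}.$$
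The sum over these gaps is at most $CK^{-1/4}$. By Hölder's inequality,
$$G'\le\Big(\sum\rho_j\Big)^{1/3}\Big(\sum\rho_j^{-1/2}\Big)^{2/3}\le CK^{-1/6}T^{1/3}.$$
So there is an absolute constant $K_0$ such that $K\ge K_0$ implies $m\le T^{1/3}+2\varepsilon+1$. As $T\ge e^\varepsilon$, this is at most $(\pi^2T)^{1/3}+C$.

*(d) Conclusion.* Using (7) for $K<K_0$, we have $m\le(\pi^2(t+m))^{1/3}+C$ in all cases. This first gives $m\le Ce^{\varepsilon/3}$. Then
$$(t+m)^{1/3}\le e^{\varepsilon/3}+\frac{m}{3e^{2\varepsilon/3}}\le e^{\varepsilon/3}+C,$$
which proves (i). ∎

### C.2 Part (ii): Construction

Put $R=r+1$, $T=t+r$, $\rho=2T/R$ and $\psi_j=j\pi/R$. The hypothesis and the inequality $\sin^{-2}u\le u^{-2}+1$ on $(0,\pi/2)$ give
$$\frac{R}{4\sin^2(\pi/2R)}\le\frac{R^3}{\pi^2}+\frac R4<e^\varepsilon+r-1=T.$$
Equivalently,
$$\rho\,(1-\cos(\pi/R))>1.\tag{8}$$
For $1\le j\le r$, define $p_j$ and $d_j$ by
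$$1+tp_j=\rho\sin^2\psi_j,\qquad td_j=\rho\sin\psi_j\cos\psi_j.$$
Then $p_j>0$ by (8). We have $\sum p_j=1$ because $\sum\sin^2\psi_j=R/2$, and $\sum d_j=0$ by symmetry.

With $\beta=1-2/\rho\in(-1,1)$, we have $d_j/p_j=\sin2\psi_j/(\beta-\cos2\psi_j)$. On $[\psi_1,\psi_r]$, this function has a positive denominator, and its derivative has the sign of $\beta\cos2\psi-1<0$. So there are $r$ groups, and sorted blocks consist of consecutive symbols. The singleton partition has
$$F_*=\frac\rho T\sum_j\cos^2\psi_j=1-\frac2R<1.$$

Let $B$ consist of $k$ consecutive symbols. Put $v_j=(\sin\psi_j,\cos\psi_j)^\top$ and $X=\rho\sum_{j\in B}v_jv_j^\top$. The smaller eigenvalue of $X$ is
$$\frac\rho2\Big(k-\Big|\sum_{j\in B}e^{2\mathrm i\psi_j}\Big|\Big)=\frac\rho2\Big(k-\frac{\sin(k\pi/R)}{\sin(\pi/R)}\Big).$$
This is convex in $k\in[1,R]$, vanishes at $k=1$, and exceeds $1$ at $k=2$ by (8). It is therefore at least $k-1$. Hence
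$$X-(k-1)\,\mathrm{Id}=\begin{pmatrix}1+tp(B)&td(B)\\ td(B)&\rho\sum_{j\in B}\cos^2\psi_j-(k-1)\end{pmatrix}$$
is positive semidefinite. Its determinant gives
$$\frac{(td(B))^2}{1+tp(B)}\le\rho\sum_{j\in B}\cos^2\psi_j-(k-1).$$
Summing over a sorted partition with $m<r$ blocks, and using $F_*<1$,
$$F(\mathcal B)\le\frac{TF_*-(r-m)}{T-(r-m)}<F_*.$$
Lemma A.2 and Thm. 2.4 now give (ii) for all sufficiently small $\zeta$. ∎

## D Proof of Theorem 5.1 (Worst-case loss)

### D.1 Lower bound

Let $\varepsilon\ge2$, $N=\lfloor\sqrt t\rfloor$ and $\vartheta_j=j\pi/(2N)$. On $\{1,\dots,N\}$, define
$$p_j=\sin^2\vartheta_j-\sin^2\vartheta_{j-1},\qquad d_j=\tfrac12(\sin2\vartheta_j-\sin2\vartheta_{j-1}).\tag{9}$$
For $B=\{i+1,\dots,j\}$, the sums telescope:
$$p(B)=\sin(\vartheta_j-\vartheta_i)\sin(\vartheta_j+\vartheta_i),\qquad d(B)=\sin(\vartheta_j-\vartheta_i)\cos(\vartheta_j+\vartheta_i).$$
In particular, $d_j/p_j=\cot\vartheta_{2j-1}$ is strictly decreasing.

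*(a) The singleton partition.* Let $\sigma=\sin\vartheta_1\ge1/N$. Then $1/t\le\sigma^2$ and $p_j\le(2j-1)\sigma^2$. Hence
$$\frac{d_j^2}{1/t+p_j}\ge\frac{\cos^2\vartheta_{2j-1}}{2j}\ge\frac1{2j}-\frac{\pi^2j}{2N^2}.$$
Sum over $j\le N/2$, double by symmetry, and use $t/(t+N)\ge1-1/N$. This gives
$$F(\text{singletons})\ge\log N-C\ge\varepsilon/2-C.\tag{10}$$

*(b) Partitions with few blocks.* By (2), $F(\mathcal B)\le\sum_Bd(B)^2/p(B)$. With $v_j=\log\tan\vartheta_j$,
$$\frac{d(B)^2}{p(B)}+p(B)=\frac{\sin(\vartheta_j-\vartheta_i)}{\sin(\vartheta_j+\vartheta_i)}=\tanh\frac{v_j-v_i}2.\tag{11}$$
In a sorted partition with at least two blocks, (11) equals $1$ for the first and last blocks. The interior cut points satisfy $|v_j|\le\log N\le\varepsilon/2$.

Let $g(k)=k\tanh(\varepsilon/2k)$ and $g(0)=0$. This function is increasing. Sum (11), use $\sum_Bp(B)=1$, and apply concavity of $\tanh$. Every sorted partition with at most $\ell$ blocks then satisfies $F(\mathcal B)\le1+g(\ell-2)$. By Lemma A.2,
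$$\Gamma_\ell(\varepsilon)\ge\frac{\varepsilon/2-C}{1+g(\ell-2)}.$$

*(c) Asymptotics.* We have $\mu\coth\mu=(\varepsilon/2)/g(\ell-1)$, so it remains to show that $1+g(\ell-2)\le(1+o(1))g(\ell-1)$. If $\ell-1\le\sqrt\varepsilon$, then $1+g(\ell-2)\le\ell-1=g(\ell-1)\coth\mu$ with $\mu\ge\sqrt\varepsilon/2$. Otherwise, $g(\ell-1)\ge g(\sqrt\varepsilon)\to\infty$. The claim holds uniformly in both cases. ∎

### D.2 Upper bound

Fix a small $\eta>0$ and put $\gamma=\tanh(\mu)/\mu$. We show that, for all $\varepsilon\ge\varepsilon_0(\eta)$, all pairs and all $\ell\geq 2$,
$$I_{\varepsilon,\ell}\ge(1-C\eta)\,\gamma\,I_\varepsilon.\tag{12}$$

Take an optimal block mechanism, with outputs $Q_0,Q_1$ and maximizing parameter $\lambda$. By Thm. 4.1(i), its normalizer satisfies $T=t+m\le2e^\varepsilon$ for large $\varepsilon$. Define $w_y,z_y$ from $(Q_0(y),Q_1(y))$ as in Lemma A.1, and write $I=I_\varepsilon$. Then
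$$w_y\ge\frac1T,\qquad Z:=\sum_yw_y=e^{-I},\qquad D:=\sum_yw_yh(z_y)=1-Z.$$
We will merge these outputs into at most $\ell$ cells. This is post-processing, so it preserves $\varepsilon$-LDP.

Call $y$ *near* if $|z_y|\le\eta$, and *far* otherwise. Split $D=D_{\rm n}+D_{\rm f}$ accordingly, and let $q=\sum_{y\text{ far}}\max(Q_0(y),Q_1(y))$.

*(a) Rounding the near outputs.* We claim that, for any integer $k\ge(1-\eta)(\ell-1)$, the near outputs can be assigned levels $c_y$, taking at most $k$ nonzero values, such that
$$\sum_{y\text{ near}}w_y\,[h(z_y)-h(z_y-c_y)]\ge\gamma'D_{\rm n},\qquad\gamma'=(1-C\eta)\gamma.\tag{13}$$
By Lemma A.1(c), merging outputs with equal levels then gives cells whose values of $\phi_\lambda$ sum to at least $\gamma'D_{\rm n}$.

Let $V=\sum_{\text{near}}w_yz_y^2$, which we may assume is positive. Every near output has $|z_y|\le\sqrt{TV}$. Those with $|z_y|<\eta\sqrt V$ contribute at most $\eta^2V$ to $V$, and we give them level zero. Put
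$$J=\big[\log(\eta^2\sqrt V),\ \log(2\sqrt{TV})\big),\qquad\mu'=|J|/k.$$
Since $2|J|\le\varepsilon+\log(8/\eta^4)$, we have $\mu'\le(1+C\eta)\mu$ for large $\varepsilon$. Thus $\tanh(\mu')/\mu'\ge(1-C\eta)\gamma$.

Place two copies of $J$ end to end, and lay over them a uniformly shifted grid of spacing $2\mu'$. It has $k$ points. A point $v$ in the first copy gives the level $e^v$, and one in the second copy gives $-e^v$.

Let $\omega=(1-\eta)\tanh\mu'$. Give each remaining near output the level $c$ with $c/z_y\in[1-\omega,1+\omega]$ if there is one, and level zero otherwise. This interval has logarithmic length less than $2\mu'$, so the level is unique. It lies in $[\eta,2)$, so all the corresponding values of $\log|c|$ lie in $J$. Therefore $s=c_y/z_y$ has density $1/(2\mu's)$ on this interval, and its remaining mass is at zero.

For $|u|\le|z|\le\eta$, we have $h'(u)=\lambda\bar\lambda(u+O(\eta|z|))$, uniformly in $\lambda$. So, for $0\le s\le2$,
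$$h(z)-h(z-sz)=\lambda\bar\lambda z^2\big(s-s^2/2+O(\eta s)\big).$$
Integrating against the density of $s$ gives
$$\mathbb E\,[h(z_y)-h(z_y-c_y)]=(1+O(\eta))\,\frac{\omega}{\mu'}\cdot\frac{\lambda\bar\lambda}2z_y^2.$$
Sum with weights $w_y$ and use $D_{\rm n}\le e^\eta\lambda\bar\lambda V/2$. This proves (13) in expectation, and hence for some shift.

*(b) The mass of the far outputs.* One of the sets $\{z_y>\eta\}$ and $\{z_y<-\eta\}$ accounts for at least half of $q$. Reporting its indicator gives
$$I_{\varepsilon,2}\ge D_{1/2}\ge\frac q4(1-e^{-\eta/2})^2\ge\frac{q\eta^2}{36}.$$
Since $\phi_\lambda(a,b)\le\max(a,b)$,
$$D_{\rm f}\le q\le36\eta^{-2}I_{\varepsilon,2}.\tag{14}$$

*(c) Few outputs: $\mu\ge\eta^{-3}$.* Here $\gamma\le\eta^3$.

Suppose first that $I\le\eta$, so that $I\le(1+\eta)D$. Apply (13) with $k=\ell-1$, giving all far outputs level zero. As $\Lambda_0=0$, this shows $I_{\varepsilon,\ell}\ge\gamma'D_{\rm n}$. With (14),
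$$I\le(1+\eta)\Big(\frac1{\gamma'}+\frac{36}{\eta^2}\Big)I_{\varepsilon,\ell}\le\frac{1+C\eta}\gamma\,I_{\varepsilon,\ell}.$$

Suppose next that $I>\eta$. The indicator of $\{Q_0>Q_1\}$ has total variation distance $1-\sum_y\min(Q_0(y),Q_1(y))\ge D$. Its Bhattacharyya coefficient is therefore at most $\sqrt{1-D^2}$. Hence
$$I_{\varepsilon,\ell}\ge-\tfrac12\log(1-D^2)\ge\tfrac12(I-D)=\tfrac12(I-1+e^{-I})\ge\frac{\eta I}6\ge\gamma I.$$
So (12) holds in both cases.

*(d) Many outputs: $\mu<\eta^{-3}$.* Here $\gamma\ge\eta^3/2$ and $\ell-1>\eta^3\varepsilon/2$.

Choose an integer $N=N(\eta)$ with $(1+\log N)/N\le\eta^6$. For large $\varepsilon$, step (a) applies with $k=\ell-2N-3$. The near outputs then use at most $k+1$ cells, leaving $2(N+1)$ cells for the far outputs.

Put
$$\sigma=\frac{I+\log N}N\le\eta^6\max(1,I),\qquad u_y=\max(\bar\lambda z_y,-\lambda z_y),$$
so that $w_y=e^{-u_y}\max(Q_0(y),Q_1(y))$. Merge the far outputs according to the sign of $z_y$ and the index $\min(N,\lfloor u_y/\sigma\rfloor)$.

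The log-likelihood ratio of a cell lies between the extreme values of its members. A cell with index below $N$ therefore has weight $w$ at most $e^\sigma$ times the sum of its members' weights. The cells with index $N$ have total weight at most $e^{-N\sigma}q=Zq/N$.

For the near cells, the increase in total weight equals the decrease in total $\phi_\lambda$. Let $Z_{\rm f}=\sum_{\rm far}w_y\le\min(Z,q)$. The total weight $Z'$ after merging satisfies
$$Z'\le Z+(1-\gamma')D_{\rm n}+(e^\sigma-1)Z_{\rm f}+Zq/N.$$
Since $I_{\varepsilon,\ell}\ge-\log Z'$, writing $A=D_{\rm n}/Z$ gives
$$I-I_{\varepsilon,\ell}\le\log\big(1+(1-\gamma')A\big)+\log\Big(1+(e^\sigma-1)\frac{Z_{\rm f}}Z\Big)+\frac qN.\tag{15}$$

We bound the three terms.

- We have $A\le\eta^2$, because $h\le\eta^2$ on near outputs. Also $A\le D/Z=e^I-1$. By concavity, the first term is at most
$$\log(1+A)-\frac{\gamma'A}{1+A}\le\Big(1-\frac{\gamma'}{1+\eta^2}\Big)\log(1+A)\le\Big(1-\frac{\gamma'}{1+\eta^2}\Big)I.$$
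- If $I\ge1$, the second term is at most $\sigma\le\eta^6I$. If $I<1$, it is at most $2\eta^6\cdot eq\le C\eta^4I$, by (14).
- The third term is at most $36\eta^4I$, by (14).

Since $\eta^4\le2\eta\gamma$, inequality (15) gives (12). As $\eta$ was arbitrary, this proves Thm. 5.1. ∎

### D.3 Proof of Corollary 5.2 (Both mechanisms fail on one pair)

Use (9) with $N$ replaced by a multiple $N'\ge2t$ of $N$. Grouping each run of $N'/N$ consecutive symbols reproduces the original example. By (10), this partition has $F\ge\varepsilon/2-C$.

Identity (11) holds for any grid size, so every sorted two-block partition has $F\le1$. ARR is the singleton partition, and it has
$$F\le\frac{t^2}{N'}\sum_jd_j^2\le t^2\sin^2\frac\pi{2N'}\le\frac{\pi^2}{16}<1.$$
Lemma A.2 gives the first claim for small $\zeta$. The converse is the case $\ell=2$ of Thm. 5.1. ∎
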